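# Instance-Optimal Contextual Bandits with Stochastic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with stochastic experts, rewards collected under one expert carry information about the others. Known regret bounds measure this leakage by one summary of the class, such as a largest divergence or a capacity, and can be loose by a factor polynomial in the number of experts $N$. We define an explicit complexity $U_T$ of the individual instance and prove upper and lower bounds that match, up to logarithmic factors, at every horizon $T$. As a result, a single algorithm is optimal on every Bernoulli instance whose means are bounded away from 0 and 1. Its regret is within a factor $\mathrm{polylog}(N,T)$ of the smallest regret that any learner can certify on that same instance, even a learner built for it. The factor does not depend on the number of arms, the context space, the gaps or any divergence. The algorithm does not know the context distribution and runs in time linear in $N$.

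## 1 Introduction

A recommendation system often has many trained models and must learn online which one to deploy. Each model is a *stochastic expert*: given a context, it outputs a distribution over arms. Because these distributions overlap, playing one expert also helps to evaluate the others.

Sen, Shanmugam, Sharma and Shakkottai [19] used this *information leakage* to obtain regret of order $\lambda(\boldsymbol\mu)\sigma^4\log T/\Delta$. Here $\sigma^2$ bounds all pairwise chi-square divergences, $\Delta$ is the smallest gap, and $\lambda(\boldsymbol\mu)$ depends on the other gaps. They asked for better upper bounds and for an instance-dependent lower bound. Later work replaced the divergence bound by a capacity [8], but neither quantity determines what a given instance costs. One expert may be ruled out through a third, and another may be ruled out although half of its mass is never observed.

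The classical instance-dependent theory [10] does not settle the question either. It identifies the coefficient of $\log T$ as $T\to\infty$, and under the assumptions of [19] that coefficient is zero [15, 20]. We give a finite-time answer that is tight up to logarithmic factors.

### 1.1 Main Contributions

**(i) (Instance Dependent Lower Bound):** The complexity $U_T$ is built from the cheapest way to verify that the best expert is nearly optimal. Every learner suffers regret $\Omega(U_T)$ on the given instance or on one that it cannot distinguish from it. Hence any learner that maintains a valid upper bound on its own regret must report $\Omega(U_T)$ on the given instance itself (Theorem 2).

**(ii) (An Instance Optimal Algorithm):** Our algorithm, Fair Halving, achieves and certifies regret $O(\log N\log^2T\log(NT)\,(U_T+1))$ (Theorem 1). The class of experts is arbitrary. It may be deterministic, and all divergences may be infinite. Up to logarithmic factors, the result implies the stochastic bounds of [8, 15, 19, 20] for finite classes of known experts. It also covers the case left open in [15], where only some divergences are finite.

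**(iii) (Exploration without Estimating the Optimal Allocation):** The optimal allocation depends on rewards that have not been observed. A constant-factor change in the problem can change its cost by a factor of order $N$ (Section 7). We therefore never estimate it. We show instead that, for any set of experts, one sampling rule is nearly as informative as any given allocation *for half of the set* (Lemma 3). Repeating this $O(\log N)$ times handles every expert.

## 2 Related Work

For general policy classes, regret $\tilde O(\sqrt{KT\log N})$ with $K$ arms is classical [2, 3]. Stochastic experts were studied in [19] and, under the name mediator feedback, in [15, 18]. When all pairwise divergences are finite, the regret is bounded in $T$ [15, 20]. The lower bounds of [15] concern particular pairs of policies.

The closest upper bounds are those of Eldowa et al. [8]. They prove $O(\sqrt{\mathcal CT\log N})$ and $O(\mathcal C\log T\log(NT)/\Delta)$, where $\mathcal C$ is the chi-square capacity, with worst-case lower bounds for three families of classes. The decision-estimation coefficient also concerns the worst instance in a class [4].

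Asymptotic instance optimality goes back to Graves and Lai [10]; see also [5, 7]. Wagenmaker and Foster [21] give a finite-time version with an additional cost, depending on the model class, for learning the optimal allocation. In our setting the whole overhead is a logarithmic factor. For contextual bandits, Foster et al. [9] prove gap-dependent bounds under realizability, and Li et al. [14] obtain instance-optimal sample complexity for identifying a good policy.

We borrow several ideas:

- Our complexity is a Graves–Lai program with a tolerance and with the costs $\Delta_i+\varepsilon$ used for linear bandits in [22].
- Certificates are a cumulative form of those of Dann et al. [6].
- The estimator uses soft clipping [16, 17], and the dilution of experts resembles inverse-gap weighting [1].
- Halving comes from [12], and allocation by online learning appears in [7].
- Satisfying a constant fraction of agents and recursing on the rest is an idea from stable committee selection [11].

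## 3 Problem Setting and Definitions

There are $K$ arms, $N\ge2$ known experts $\pi_i(v\mid x)$, and $T\ge2$ rounds. In round $s$ the learner selects an expert $k(s)$ from past observations and its own randomness. As in the algorithm of [19], this choice does not use the current context. The learner then observes a fresh context $X_s\sim P$, an arm $V_s\sim\pi_{k(s)}(\cdot\mid X_s)$, and a reward $Y_s\in[0,1]$ with conditional mean $f(X_s,V_s)$. Both $P$ and $f$ are unknown.

All functions are measurable, and $0/0=0$. For functions of a context and an arm, write
$$\langle g,h\rangle_x=\sum_v g(x,v)h(x,v),\qquad \langle g,h\rangle=\mathbb E_{X\sim P}\langle g,h\rangle_X .$$

**Regret:** Let $\mu_i=\langle\pi_i,f\rangle$. Fix a best expert $k^*$, and put $\pi^*=\pi_{k^*}$ and $\Delta_i=\mu_{k^*}-\mu_i$. Define $\mathrm{Reg}_t=\sum_{s\le t}\Delta_{k(s)}$ and $R(T)=\mathbb E\,\mathrm{Reg}_T$. We write $\mathrm{Reg}_t(f')$ for the same sum with the gaps of another mean function $f'$.

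**Definition 1.** For $0<\kappa\le1/2$, an instance is *$\kappa$-regular* if $\kappa\le f\le1-\kappa$.

Always playing $k^*$ gives zero regret, so an instance-wise benchmark has to exclude lucky guesses. We ask the learner to justify its performance from its data.

**Definition 2.** A *$\delta$-certificate* of a learner is a nonnegative, nondecreasing sequence $\hat R_t$, computed from the first $t$ rounds, such that on every instance
$$\mathbb P(\mathrm{Reg}_t\le\hat R_t\text{ for all }t\le T)\ge1-\delta .$$

For an optimistic algorithm with valid confidence intervals, the summed widths of the played experts form a certificate. If a learner has worst-case expected regret $R^*$, the constant $R^*/\delta$ is a certificate. Our lower bound needs validity only on Bernoulli instances with the true $P$, so competing learners may know $P$.

### 3.1 The Leakage Complexity

Call a perturbation $h$ *admissible* if $0\le f+h\le1$.

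**Definition 3.** A vector $n\in[0,\infty)^N$ is an *$\varepsilon$-witness* if every admissible $h$ with $\sum_in_i\langle\pi_i,h^2\rangle\le1$ satisfies
$$\langle\pi_j-\pi^*,h\rangle\le\Delta_j+\varepsilon\qquad\text{for all }j. \tag{1}$$
Its *cost* is $\sum_in_i(\Delta_i+\varepsilon)$. Let $G(\varepsilon)$ be the infimum of the cost over all $\varepsilon$-witnesses, and set
$$U_T=\sup_{0<\varepsilon\le1}\min\{\varepsilon T,\;G(\varepsilon)\}.$$

Condition (1) says that $\pi^*$ stays $\varepsilon$-optimal under every change that is too small to detect by playing each expert $i$ a total of $n_i$ times.

## 4 A Meta-Algorithm

The algorithm works in epochs. It keeps an accuracy $\varepsilon$, a base expert $b$ believed to be $\varepsilon$-optimal, and upper bounds $\bar\Delta_i\ge\varepsilon$ on the gaps. It plays only mixtures of the *diluted experts*
$$\tilde\pi_i=\frac{\varepsilon}{2\bar\Delta_i}\,\pi_i+\Big(1-\frac{\varepsilon}{2\bar\Delta_i}\Big)\pi_b .$$
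Playing $\tilde\pi_i$ means selecting $i$ or $b$ with these probabilities.

Put $g_j=\pi_j-\pi_b$ and $\theta_j=\mu_j-\mu_b$. The routine $\mathrm{Batch}(S,B)$ of Section 5 plays $B$ rounds and returns an interval $[\theta_j^-,\theta_j^+]$ for $\theta_j$, for each $j\in S$.

**Algorithm 1: Fair Halving** (inputs $T$ and $\delta\in(0,1)$)

1. Set $\varepsilon=1$, $b=1$, and $\bar\Delta_i=1$ for all $i$.
2. *New epoch.* Set $B=1$.
3. *Sweep.* Set $S=[N]$. While $S$ is nonempty, run $\mathrm{Batch}(S,B)$, remove the $\lceil|S|/2\rceil$ experts with the smallest $\theta_j^+$, and record their intervals.
4. Using the recorded intervals, let $\theta^{\max}=\max_j\theta_j^+$ and $b'\in\arg\max_j\theta_j^-$.
5. If $\theta^{\max}-\theta^-_{b'}>\varepsilon/2$, double $B$ and go to step 3.
6. Otherwise halve $\varepsilon$, set $b=b'$ and $\bar\Delta_i=\theta^{\max}-\theta_i^-+\varepsilon$, and go to step 2.

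The algorithm stops after $T$ rounds. With $\varepsilon_s$ denoting the accuracy in round $s$, it reports
$$\hat R_t=\Lambda+3\sum_{s\le t}\varepsilon_s,\qquad\text{where }\Lambda=\log(8NT^3/\delta).$$

## 5 Estimators and Confidence Bounds

Number the rounds of a batch $s=1,\dots,B$. Round $s$ plays $q_s=\sum_ip_s(i)\tilde\pi_i$, with $p_s$ defined below. Note that $q_s\ge\pi_b/2$. The clipping levels are $\mathcal H=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$, and $H=|\mathcal H|\le T$.

**Softly Clipped Estimator:** For each pair $(j,\eta)\in S\times\mathcal H$, define
$$w_s=\frac{g_j}{q_s+\eta|g_j|},\qquad \phi_s=\eta|w_s|\in[0,1].$$
We omit the pair from the notation when it is clear. After round $s$, compute
$$e_s=w_s(X_s,V_s)\big(Y_s-\tfrac12\big),\qquad u_s=\tfrac12\langle|g_j|,\phi_s\rangle_{X_s},\qquad a_s=\langle q_s,\phi_s^2\rangle_{X_s},$$
and let $A_s=a_1+\dots+a_s$. The interval at level $\eta$ has endpoints
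$$\theta_j^\pm(\eta)=\frac1B\sum_s(e_s\pm u_s)\pm2r(\eta),\qquad r(\eta)=\frac{13\sqrt{\Lambda(A_B+\Lambda)}}{\eta B}. \tag{2}$$
For each $j$, the batch returns the interval with the smallest upper endpoint.

**Intuition:** The function $\phi_s$ is the fraction of $g_j$ that the estimator ignores. The term $u_s$ covers the worst rewards on the ignored part, and $A_B$ tracks the variance of the rest.

**Sampling Rule:** Let $p_s(i)$ be proportional to $2^{\gamma_1(i)+\dots+\gamma_{s-1}(i)}$, where
$$\gamma_s(i)=\frac1{|S|H}\sum_{j\in S}\sum_{\eta\in\mathcal H}\rho_s\,\langle\tilde\pi_i,\phi_s^2\rangle_{X_s},\qquad \rho_s=\Big(1+\frac{A_{s-1}}{\Lambda}\Big)^{-2}. \tag{3}$$
Summing over $(j,\eta)$ first for each arm, a round takes $O(NK\log T)$ operations.

**Intuition:** Each pair $(j,\eta)$ votes for the experts that visit the region it ignores. Its weight $\rho_s$ falls as it receives samples there, so the total weighted service to any pair is bounded. Exponential weights then ensures that no fixed allocation could have served the average pair much better.

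## 6 Theoretical Results

Throughout, $C$ denotes a universal constant that may change from line to line.

**Theorem 1.** *On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Reg}_t\le\hat R_t$ for all $t\le T$. If the instance is $\kappa$-regular, then on the same event*
$$\hat R_T\le C\kappa^{-9}\,\Lambda\,\log N\,\log^2T\;(U_T+1). \tag{4}$$

The algorithm does not use $\kappa$. The proof is in Appendices A and B.

**Theorem 2.** *Let $f$ be a $\kappa$-regular Bernoulli instance with $U_T\ge10^5/\kappa$, and let $D=\kappa^2U_T/(2\cdot10^5)$. For every learner there exist $t\le T$ and a Bernoulli instance $f'$ with the same $P$, possibly $f'=f$, with the following property. The laws of the first $t$ rounds under $f$ and $f'$ have total variation distance $\tau\le1/4$, and*
$$\mathbb P_f\big(\mathrm{Reg}_t(f')>D\big)\ge\tfrac16+\tau. \tag{5}$$
*Consequently the learner has expected regret at least $D/6$ on $f'$, and each of its $\delta$-certificates satisfies $\mathbb P_f(\hat R_T>D)\ge\frac16-\delta$.*

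The proof is in Appendix C. Together the two theorems give the main result.

**Corollary 1 (Instance optimality).** *Run Algorithm 1 with $\delta=1/(12T)$. Consider any class of experts, any $\kappa$-regular Bernoulli instance, and any other learner with a $\frac1{12}$-certificate $\hat R'_t$. On that instance, the expected regret and the expected certificate of Algorithm 1 are both at most*
$$C\kappa^{-11}\log N\,\log^2T\,\log(NT)\,\big(1+\mathbb E\hat R'_T\big).$$

**Remark 1.** The bounds also match without reference to certificates. Let $D'$ be the right side of (4). By Theorem 1, Algorithm 1 satisfies $\mathbb P_f(\mathrm{Reg}_t(f')>D')\le2\delta+\tau$ for all $t$ and $f'$. So at no regular instance can the threshold in (5) be raised by more than the factors in Corollary 1.

To compare with earlier bounds, let $\sigma_{ji}^2=\langle\pi_j^2/\pi_i,1\rangle\in[1,\infty]$, as in [19]. Let $\chi^2(\pi\Vert q)=\langle(\pi-q)^2/q,1\rangle$. The capacity of [8] is $\mathcal C=\sup_p\sum_jp_j\,\chi^2(\pi_j\Vert\sum_ip_i\pi_i)$, where $p$ ranges over probability vectors.

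**Corollary 2.** *Suppose $\Delta=\min_{j\ne k^*}\Delta_j>0$.*

*(i) For every map $\iota$ from the suboptimal experts to $[N]$, with empty maxima equal to zero,*
$$U_T\le\frac1\Delta+4\sum_{i}\ \max_{j:\,\iota(j)=i}\frac{\sigma_{ji}^2\max\{\Delta_i,\Delta_j\}}{\Delta_j^2}.$$

*(ii) $U_T\le\min\{40\,\mathcal C/\Delta,\ \sqrt{40\,\mathcal CT}\}$.*

The constant map $\iota\equiv k^*$ gives $5\max_{j\ne k^*}\sigma_{jk^*}^2/\Delta_j$. This has no factor $\lambda(\boldsymbol\mu)$ and involves only divergences to the best expert. The identity map gives $5\sum_{j\ne k^*}1/\Delta_j$. Other maps handle classes in which only some divergences are finite.

These guarantees extend to all rewards in $[0,1]$. Feeding the algorithm $\frac14+\frac12Y_s$ makes any instance $\frac14$-regular and halves every gap. In Corollary 1, however, regularity cannot be dropped.

**Proposition 1.** *For every $T$ there are two experts and a context distribution with the following properties. For each $\{0,1\}$-valued $f$, some learner has a $\frac1{12}$-certificate, valid on all Bernoulli instances with this context distribution, that equals 7 on $f$. Yet every learner has regret $\Omega(\sqrt T)$ on some $\{0,1\}$-valued $f$.*

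The corollaries and the proposition are proved in Appendix D.

## 7 An Example

Take one context and arms $*,0,1,\dots,N-1$. Arm $*$ has mean $3/4$ and all other arms have mean $1/4$. The best expert always plays $*$. Each other expert $j\in[N-1]$ plays its private arm $j$ with probability $p$, and arm 0 otherwise.

All positive gaps equal $1/2$, all pairwise divergences are infinite, and $\mathcal C\ge p(N-2)$. For constant $p$ and $T\ge32N$, the bounds of [8, 15, 19, 20] are therefore $\Omega(N)$ or inapplicable. The complexity behaves quite differently.

- **For $p=1/2$,** take $n_{k^*}=256$ and $n_1=128$. The constraint in Definition 3 gives $|h(*)|\le\frac1{16}$ and $|h(0)|\le\frac18$. Admissibility gives $h(j)\le\frac34$. Thus $\langle\pi_j-\pi^*,h\rangle\le\frac12$ and $U_T\le448$. Algorithm 1 has regret $\mathrm{polylog}(N,T)$.
- **For $p=3/4$,** raising arm $j$ to mean 1 violates (1) with $\varepsilon=1/32$. Every witness therefore has $n_j>2$ for all $j\in[N-1]$, and $U_T\ge N-1$.

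The gaps are the same in the two cases, and the experts differ only by constant factors. This is why our analysis must keep the coefficient of $\Delta_j$ in (1) exactly equal to one.

## Conclusion

For noisy rewards, $U_T$ determines the value of information leakage on each instance and at each horizon, up to logarithmic factors, and one algorithm attains it. We have not optimized the constants, the logarithms or the powers of $\kappa$. It remains open whether the same guarantee is possible with only a classification oracle for the class, or against learners that choose arms freely after seeing the context.

## A Softly Clipped Estimator

Write $\mathbb E_s$ for expectation given the history before $k(s)$ is drawn. Let $Z_s\in[0,1]$ be adapted, let $\xi_s$ be martingale differences with $|\xi_s|\le3$, and let $0<\lambda\le1/5$. Each of the following holds for all partial sums with probability at least $1-e^{-\Lambda}$:
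$$\text{(a) }\sum Z_s\le2\sum\mathbb E_sZ_s+\Lambda,\qquad \text{(b) }\sum\mathbb E_sZ_s\le2\sum Z_s+2\Lambda,\qquad \text{(c) }\sum\xi_s\le\lambda\sum\mathbb E_s\xi_s^2+\frac\Lambda\lambda .$$
They follow from Ville's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, and $e^y\le1+y+y^2$ for $y\le1$.

Apply (a) to $\Delta_{k(s)}$ over the whole run. Whether a batch ends by round $T$ is known when it starts. In each batch that does, apply:

- (a) and (b) to $a_s$, for every $(j,\eta)$;
- (b) to $\gamma_s(i)$, for every $i$;
- (c) to the centered versions of the four sequences $\pm\eta(e_s\pm u_s)$, for every $(j,\eta)$ and every $\lambda\in\mathcal H/5$.

The last step is allowed because $\eta|e_s|\le1/2$ and $u_s\le1$. There are at most $1+T(2NH+N+4NH^2)\le8NT^3$ inequalities, so all of them hold with probability at least $1-\delta$. **Appendices A and B work on this event.**

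Fix a completed batch and $j\in S$. Let $\ell=1-f$ where $g_j>0$, and $\ell=f$ elsewhere. Define
$$\beta_j(\eta)=\frac1B\sum_s\langle|g_j|\phi_s,\ell\rangle,\qquad A(\eta)=A_B,\qquad \bar A(\eta)=\sum_s\langle q_s,\phi_s^2\rangle .$$

**Lemma 1.** *At every level $\eta$, the interval (2) contains $\theta_j$, and $\theta_j^+(\eta)-\theta_j\le\beta_j(\eta)+3r(\eta)$. On a $\kappa$-regular instance we also have*
$$\theta_j-\theta_j^-(\eta)\le\frac3\kappa\big(\theta_j^+(\eta)-\theta_j\big). \tag{6}$$

*Proof.* We have $q_sw_s=g_j(1-\phi_s)$ and $\theta_j=\langle g_j,f-\frac12\rangle$. Therefore
$$\mathbb E_s[e_s+u_s]=\theta_j+\langle|g_j|\phi_s,\ell\rangle,\qquad \mathbb E_s[e_s-u_s]=\theta_j-\langle|g_j|\phi_s,1-\ell\rangle .$$

Where $g_j<0$ we have $|g_j|\le\pi_b\le2q_s$, and so $|g_j|\le3q_s|w_s|$. At each context the negative part of $g_j$ carries half the mass of $|g_j|$. Thus $u_s\le3\langle q_s,|w_s|\rangle_{X_s}$, and Cauchy–Schwarz gives $\eta^2u_s^2\le9a_s$. Also $\eta^2\mathbb E_se_s^2\le\mathbb E_sa_s/4$. By Minkowski's inequality and (b),
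$$\sum_s\eta^2\,\mathbb E_s(e_s\pm u_s)^2\le13\bar A\le26(A+\Lambda).$$

The number $\lambda^*=\sqrt{\Lambda/(26(A+\Lambda))}$ lies in $[1/(5T),1/5]$, so some $\lambda\in\mathcal H/5$ lies in $[\lambda^*/2,\lambda^*]$. For this $\lambda$, the right side of (c) is at most $\frac52\sqrt{26\Lambda(A+\Lambda)}\le\eta Br$. Hence each average in (2) is within $r$ of the average of its conditional means.

With $\beta'=\frac1B\sum_s\langle|g_j|\phi_s,1-\ell\rangle$, we obtain
$$\beta_j+r\le\theta_j^+-\theta_j\le\beta_j+3r,\qquad \beta'+r\le\theta_j-\theta_j^-\le\beta'+3r .$$
On a regular instance $\beta'\le\beta_j/\kappa$, which gives (6). ∎

The next lemma absorbs the confidence radius into the bias at a higher level, without multiplying that bias by a constant. Put $Q=2^{17}/\kappa^2$ and $L_1=6\cdot10^4\Lambda/\kappa$.

**Lemma 2.** *On a $\kappa$-regular instance, each $j\in S$ has a level $\eta_j$ with $A(\eta_j)\le16Q\Lambda$ such that the returned interval satisfies*
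$$\theta_j^+-\theta_j\le\beta_j(\eta_j)+L_1/B .$$

*Proof.* Since $q_s\phi_s^2\le\eta|g_j|/4$, we have $a_s\le\eta/2$. The smallest level therefore has $A\le1/2$. Let $\eta_j$ be the largest level with $A(\eta_j)\le16Q\Lambda$.

If $\eta_j=1$, then $3r(1)\le39\sqrt{17Q}\,\Lambda/B\le L_1/B$, and Lemma 1 finishes the proof.

Otherwise $A(2\eta_j)>16Q\Lambda$. Doubling the level at most doubles $\phi_s$, so it at most quadruples $A$. Hence $\eta_j$ is not the smallest level, and $\eta=\eta_j/2$ has $A(\eta)>Q\Lambda$. With $y=\eta|g_j|$,
$$|g_j|\big(\phi_s(2\eta)-\phi_s(\eta)\big)=\frac{q_sy^2}{\eta(q_s+2y)(q_s+y)}\ge\frac{q_s\phi_s(\eta)^2}{2\eta}.$$
We have $\ell\ge\kappa$, and (a) gives $\bar A(\eta)\ge A(\eta)/4$. Thus
$$\beta_j(\eta_j)-\beta_j(\eta)\ge\frac{\kappa A(\eta)}{8\eta B}\ge\frac{39\sqrt{\Lambda(A(\eta)+\Lambda)}}{\eta B}=3r(\eta).$$
The second inequality uses $\Lambda(A+\Lambda)\le5A^2/(4Q)$. Lemma 1 at level $\eta$ now gives $\theta_j^+-\theta_j\le\beta_j(\eta_j)$. ∎

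## B Regret of Fair Halving

The key step compares a batch with an arbitrary allocation. Put $L_2=24(17Q)^2\Lambda H$.

**Lemma 3.** *Consider a completed batch on a $\kappa$-regular instance. For every mixture $q$ of the diluted experts, at least $\lceil|S|/2\rceil$ experts $j\in S$ satisfy*
$$\theta_j^+-\theta_j\le\sup\Big\{\langle g_j,h\rangle:\ h\text{ admissible},\ \langle q,h^2\rangle\le\frac{L_2}B\Big\}+\frac{L_1}B .$$

*Proof.* Since $a_s\le1\le\Lambda$, every pair $(j,\eta)$ satisfies
$$\sum_s\rho_sa_s\le2\Lambda^2\sum_s\Big(\frac1{\Lambda+A_{s-1}}-\frac1{\Lambda+A_s}\Big)\le2\Lambda .$$
By (3), $\sum_ip_s(i)\gamma_s(i)$ is the average of $\rho_sa_s$ over the pairs. Its sum over $s$ is therefore at most $2\Lambda$.

We have $\gamma_s(i)\in[0,1]$, and $2^\gamma\le1+\gamma$ on this range. The total unnormalized weight starts at $N$ and so ends at most $Ne^{2\Lambda}$. Hence, for every $i$,
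$$\sum_s\gamma_s(i)\le\frac{\log N+2\Lambda}{\log2}\le5\Lambda .$$
By (b), $\sum_s\mathbb E_s\gamma_s(i)\le12\Lambda$. Averaging over $i$ with the weights of $q$ gives
$$\frac1{|S|}\sum_{j\in S}\ \sum_{\eta}\sum_s\rho_s\langle q,\phi_s^2\rangle\le12\Lambda H .$$

By Markov's inequality, the inner double sum is at most $24\Lambda H$ for at least half of the experts in $S$. Fix such a $j$ and work at its level $\eta_j$ from Lemma 2. There $\rho_s\ge(17Q)^{-2}$ for all $s$, so $\sum_s\langle q,\phi_s^2\rangle\le L_2$. Define
$$h=\operatorname{sign}(g_j)\,\ell\cdot\frac1B\sum_s\phi_s .$$
This function lies in $[0,1-f]$ where $g_j>0$ and in $[-f,0]$ elsewhere, so it is admissible. Jensen's inequality gives $\langle q,h^2\rangle\le L_2/B$. Finally $\langle g_j,h\rangle=\beta_j(\eta_j)$, and Lemma 2 applies. ∎

**Lemma 4.** *In every epoch, $\Delta_b\le\varepsilon$ and $\Delta_i\le\bar\Delta_i$ for all $i$. On a $\kappa$-regular instance, also $\bar\Delta_i\le\frac4\kappa(\Delta_i+\varepsilon)$.*

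*Proof.* The claims hold initially. Consider step 6, with $\varepsilon$ already halved. The recorded intervals are valid, so
$$\Delta_i=\theta_{k^*}-\theta_i\le\theta^{\max}-\theta_i^- .$$
This gives $\Delta_i\le\bar\Delta_i$ and, by the test in step 5, $\Delta_{b'}\le\varepsilon$.

The same test gives $\theta^{\max}\le\theta_{k^*}+\varepsilon$. Thus $\theta_i^+-\theta_i\le\theta^{\max}-\theta_i\le\Delta_i+\varepsilon$. By (6),
$$\bar\Delta_i\le\Big(2+\frac3\kappa\Big)(\Delta_i+\varepsilon)\le\frac4\kappa(\Delta_i+\varepsilon).\qquad∎$$

We next express a witness in terms of the current base and diluted experts.

**Lemma 5.** *Consider an epoch with accuracy $\varepsilon$ on a $\kappa$-regular instance, and put $\varepsilon_0=\kappa\varepsilon/24$. There are a mixture $q$ of the diluted experts and a number $m\le C\kappa^{-5}(G(\varepsilon_0)+1)/\varepsilon$ such that every admissible $h$ with $m\langle q,h^2\rangle\le1$ satisfies $\langle g_j,h\rangle\le\Delta_j+2\varepsilon_0$ for all $j$.*

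*Proof.* Take an $\varepsilon_0$-witness of cost at most $G(\varepsilon_0)+1$, and add $1/(\kappa\varepsilon)$ to its coordinates $k^*$ and $b$. The result $n$ is still a witness. Since $\Delta_b\le\varepsilon$, its cost is at most $G(\varepsilon_0)+1+2/\kappa$. Let $\nu=\sum_in_i\pi_i$, so that $|g_{k^*}|\le\kappa\varepsilon\nu$.

We claim that $\zeta=\langle g_{k^*}^2/\nu,1\rangle^{1/2}$ is at most $2\varepsilon$. Suppose $\zeta>\varepsilon$. Then $h_0=-g_{k^*}/(\zeta\nu)$ has $|h_0|\le\kappa$, so it is admissible, and $\langle\nu,h_0^2\rangle=1$. Condition (1) with $j=b$ gives $\zeta\le\Delta_b+\varepsilon_0\le2\varepsilon$, as claimed.

Define the number $m$ and the mixture $q$ by
$$mq=\Big(\frac{48}\kappa\Big)^2\sum_in_i\frac{2\bar\Delta_i}\varepsilon\,\tilde\pi_i .$$
Lemma 4 gives $\bar\Delta_i\le96\kappa^{-2}(\Delta_i+\varepsilon_0)$, which yields the bound on $m$.

By the definition of $\tilde\pi_i$, we have $mq\ge(48/\kappa)^2\nu$. So $m\langle q,h^2\rangle\le1$ implies $\langle\nu,h^2\rangle\le(\kappa/48)^2$. By (1) and Cauchy–Schwarz,
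$$\langle g_j,h\rangle=\langle\pi_j-\pi^*,h\rangle+\langle g_{k^*},h\rangle\le\Delta_j+\varepsilon_0+\frac{\zeta\kappa}{48}\le\Delta_j+2\varepsilon_0 .\qquad∎$$

*Proof of Theorem 1.* By Lemma 4 and the definition of the diluted experts, $\mathbb E_s\Delta_{k(s)}\le\frac32\varepsilon_s$. Inequality (a) then gives $\mathrm{Reg}_t\le\hat R_t$ for all $t$.

Now assume regularity and fix an epoch. With $m$ and $\varepsilon_0$ from Lemma 5, let
$$B^*=\max\{L_2m,\ L_1/\varepsilon_0\}\le C\kappa^{-9}\Lambda H\,\frac{G(\varepsilon_0)+1}\varepsilon .$$
Consider a completed sweep with $B\ge B^*$. By Lemmas 3 and 5, in each of its batches at least $\lceil|S|/2\rceil$ experts have
$$\theta_j^+\le\theta_j+\Delta_j+3\varepsilon_0=\theta_{k^*}+3\varepsilon_0 .$$
The right side does not depend on $j$. The removed experts have the smallest upper endpoints, so they all satisfy this bound. Every expert is eventually removed, and therefore $\theta^{\max}\le\theta_{k^*}+3\varepsilon_0$.

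Applying (6) to the recorded interval of $k^*$ gives $\theta_{k^*}^-\ge\theta_{k^*}-9\varepsilon_0/\kappa$. Hence
$$\theta^{\max}-\theta_{b'}^-\le3\varepsilon_0+9\varepsilon_0/\kappa\le\varepsilon/2,$$
and the epoch ends.

A sweep has $\lfloor\log_2N\rfloor+1$ batches, and $B$ doubles between sweeps. The epoch thus lasts at most $\min\{T,\,4B^*(\log_2N+1)\}$ rounds. Its contribution to $\sum_s\varepsilon_s$ is at most
$$C\kappa^{-9}\Lambda H\log N\,\big(\min\{\varepsilon_0T,G(\varepsilon_0)\}+1\big)\le C\kappa^{-9}\Lambda H\log N\,(U_T+1).$$
At most $H$ epochs have $\varepsilon\ge1/T$, and all later ones contribute at most 1 in total. This proves (4). ∎

## C Lower Bound

*Proof of Theorem 2.* We include the learner's random seed in the history, so $k(s)$ is determined before round $s$. Choose $\varepsilon\in(0,1]$ with $\min\{\varepsilon T,G(\varepsilon)\}>U_T/2$, and let $t=\lceil2D/(\kappa\varepsilon)\rceil$. Then $t\le T$.

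If $\mathbb P_f(\mathrm{Reg}_t>D)\ge1/6$, then (5) holds with $f'=f$. Assume otherwise, and put
$$n_i=\mathbb E_f\sum_{s\le t}\mathbf 1\{k(s)=i,\ \mathrm{Reg}_s\le D\}.$$
Then $\sum_in_i\Delta_i\le D$ and $\sum_in_i\le t$. With $M=24^3/\kappa$, the vector $Mn$ has cost at most
$$M(3D/\kappa+1)\le U_T/2<G(\varepsilon).$$
So it is not an $\varepsilon$-witness. There are therefore an admissible $h$ and an expert $j$ with
$$\sum_in_i\langle\pi_i,h^2\rangle\le1/M,\qquad \langle\pi_j-\pi^*,f+h\rangle>\varepsilon .$$

**Two alternatives.** Let $f_1=f+h$ and $f_2=f-\kappa h$. Both take values in $[0,1]$. On any path, let $\psi=\frac1t\sum_{s\le t}\pi_{k(s)}$. Since $\langle\pi^*-\psi,f\rangle\ge0$,
$$\mathrm{Reg}_t(f_1)\ge t\langle\pi_j-\psi,f_1\rangle>t\varepsilon+t\langle\pi^*-\psi,h\rangle,$$
$$\mathrm{Reg}_t(f_2)\ge t\langle\pi^*-\psi,f_2\rangle\ge-\kappa t\langle\pi^*-\psi,h\rangle .$$
Thus $\mathrm{Reg}_t(f_1)+\mathrm{Reg}_t(f_2)/\kappa>t\varepsilon\ge2D/\kappa$, and on every path one of the two regrets exceeds $D$. Choose $f'\in\{f_1,f_2\}$ with $\mathbb P_f(\mathrm{Reg}_t(f')>D)\ge1/2$.

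**Indistinguishability.** Let $z=\kappa/24^2$. Stop the interaction just before the first round $s\le t$, if there is one, in which $\sum_{s'\le s}\langle\pi_{k(s')},h^2\rangle$ would exceed $z$. By our assumption and Markov's inequality, this happens under $f$ with probability at most
$$\frac16+\frac1{Mz}=\frac16+\frac1{24}.$$

The Bernoulli divergence satisfies $\mathrm{kl}(f',f)\le(f'-f)^2/(f(1-f))\le2h^2/\kappa$. By the chain rule, the stopped histories have $\mathrm{KL}(\mathbb P_{f'}\Vert\mathbb P_f)\le2z/\kappa$. By Pinsker's inequality their total variation distance is at most $1/24$. Adding the probability of stopping under $f$ gives $\tau\le1/4$ for the full histories. This proves (5).

**Consequences.** Inequality (5) gives $\mathbb P_{f'}(\mathrm{Reg}_t(f')>D)\ge1/6$. A $\delta$-certificate is valid on $f'$, so $\mathbb P_f(\hat R_t<\mathrm{Reg}_t(f'))\le\delta+\tau$. Together with (5) and $\hat R_T\ge\hat R_t$, this gives $\mathbb P_f(\hat R_T>D)\ge\frac16-\delta$. ∎

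## D Instance Dependent Terms

*Proof of Corollary 1.* By Theorem 2, either $U_T<10^5/\kappa$ or $\mathbb E\hat R'_T\ge D/12$. In both cases $U_T\le C\kappa^{-2}(1+\mathbb E\hat R'_T)$. Insert this in (4). The failure event contributes at most $\delta(\Lambda+3T)$ to either expectation. ∎

*Proof of Corollary 2.* (i) Assume the stated bound is finite. Let
$$n_i=\max_{j:\iota(j)=i}\frac{4\sigma_{ji}^2}{(\Delta_j+\varepsilon)^2},$$
and add $4/(\Delta+\varepsilon)^2$ to $n_{k^*}$. Suppose $\sum_in_i\langle\pi_i,h^2\rangle\le1$. For $i=\iota(j)$, Cauchy–Schwarz gives
$$|\langle\pi_j,h\rangle|\le\frac{\sigma_{ji}}{\sqrt{n_i}}\le\frac{\Delta_j+\varepsilon}2,\qquad|\langle\pi^*,h\rangle|\le\frac{\Delta+\varepsilon}2 .$$
So $n$ is a witness. The bound on its cost follows from
$$\frac{4\varepsilon}{(\Delta+\varepsilon)^2}\le\frac1\Delta,\qquad \frac{\Delta_i+\varepsilon}{(\Delta_j+\varepsilon)^2}\le\frac{\max\{\Delta_i,\Delta_j\}}{\Delta_j^2}.$$

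(ii) Let $\alpha=\max\{\varepsilon,\Delta\}$. For a probability vector $p$, put
$$p'_i=(1-\alpha/2)p_i+\frac{\alpha}{2N},\qquad \chi_j^2=\chi^2\Big(\pi_j\,\Big\Vert\sum_ip'_i\pi_i\Big).$$
Each $\chi_j^2$ is finite and continuous in $p$, and $\sum_jp_j\chi_j^2\le2\mathcal C$. By Kakutani's fixed point theorem, some $p$ is supported on the maximizers of $\chi_j^2-2\mathcal C\Delta_j/\alpha$. For this $p$ and every $j$,
$$\chi_j^2-\frac{2\mathcal C\Delta_j}\alpha\le2\mathcal C-\frac{2\mathcal C}\alpha\sum_ip_i\Delta_i .$$
Hence $\chi_j^2\le2\mathcal C(\alpha+\Delta_j)/\alpha$. Taking $j=k^*$ also gives $\sum_ip_i\Delta_i\le\alpha$.

Let $n=16\,\mathcal C\alpha^{-2}p'$, and suppose $\sum_in_i\langle\pi_i,h^2\rangle\le1$. For $j\ne k^*$ we have $\alpha\le\Delta_j+\varepsilon$, so
$$\langle\pi_j-\pi^*,h\rangle\le\frac{\alpha(\chi_j+\chi_{k^*})}{4\sqrt{\mathcal C}}\le\sqrt{\frac{\alpha(\alpha+\Delta_j)}2}\le\Delta_j+\varepsilon .$$
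Thus $n$ is a witness, and its cost is at most $40\,\mathcal C/\alpha$. Both bounds follow. ∎

*Proof of Proposition 1.* Let expert $i\in\{1,2\}$ always play arm $i$, and let $P$ be uniform on $J$ contexts. Fix a $\{0,1\}$-valued $f$, and assume by symmetry that $\theta=\mu_1-\mu_2\ge0$.

The learner alternates between the experts for $\lceil3/\theta\rceil$ pairs of rounds, or forever if $\theta=0$. Afterwards it plays expert 1. It reports 7 while all rewards agree with $f$, and $7+T$ after any disagreement.

To check validity, consider a Bernoulli instance with signed gap $\theta'$, and let $d=|\theta'-\theta|$.

- If $d\le\theta$, then $0\le\theta'\le\min\{2\theta,1\}$, and the regret never exceeds 7.
- If $d>\theta$, then $|\theta'|\le\min\{2d,1\}$, so the first $\lceil3/d\rceil$ pairs cost at most 7. Each pair agrees with $f$ with probability at most $e^{-d}$. The certificate therefore fails with probability at most $e^{-3}<1/12$.

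For the second claim, draw all values $f(x,v)\in\{0,1\}$ independently. Use mean $\frac12+\frac1{4\sqrt T}$ for a uniformly chosen arm and mean $\frac12$ for the other. As $J\to\infty$, the probability that any context repeats tends to zero, and the gap converges in probability to $1/(4\sqrt T)$. Uniformly over learners, the problem then reduces to the two-armed Bernoulli bandit with these means and a uniformly random better arm. Its Bayes regret is $\Omega(\sqrt T)$ by the standard two-point argument [3, 13]. Taking $J$ large enough completes the proof. ∎
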